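# Efficient Local Polynomial Regression Smoothers with Unknown Error Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a fixed design regression model whose errors form a stationary process of unknown law. For AR(1) errors, linear prewhitening is known to leave the limit distribution of the local polynomial estimator unchanged. We construct a nonlinear prewhitening that uses no model for the errors. The resulting estimator of the regression function and its derivatives is asymptotically normal with the usual bias, but the long-run variance is replaced by a constant that is never larger. For AR(1) errors the constant is strictly smaller unless the innovations are Gaussian.

The errors may be any causal function of i.i.d. variables that satisfies a short-memory coupling condition. For a fit of degree $p$, a moment of order $(2p+3)/(p+2)<2$ suffices, and at the optimal bandwidth rate this order cannot be lowered. The theorem also covers certain transformations of Gaussian processes with moderately long memory, under a bandwidth restriction. Under a regularity condition on the score of the errors, the new constant is optimal, and the local constant and local linear versions, with suitable kernels, are exactly asymptotically minimax for a tail-probability risk.

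**Key Words:** Local polynomial fitting; dependent errors; prewhitening; adaptive estimation; Fisher information.

**AMS subject classification:** 62G08, 62G20, 62M10.

## 1 Introduction

Local polynomial (LP) fitting is a standard way of estimating the trend of a time series. Serial dependence affects its precision, and it is natural to ask how much can be gained by learning the structure of the errors.

We consider the model

$$Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f(u)\,du=\frac{t-1}{n-1},\qquad 1\le t\le n, \tag{1.1}$$

where $f$ is a positive density on $[0,1]$ and $\{\varepsilon_t\}$ is strictly stationary with mean zero. Under short memory, the asymptotic variance of a linear smoother is proportional to the long-run variance $\sigma_{LR}^2=\sum_j\operatorname{Cov}(\varepsilon_0,\varepsilon_j)$. See Tran et al. (1996), Francisco-Fernández and Vilar-Fernández (2001) and Wu and Zhao (2007).

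Vilar-Fernández and Francisco-Fernández (2002) took $\varepsilon_t=\rho\varepsilon_{t-1}+e_t$, with independent innovations of variance $\sigma_e^2$, and fitted the polynomial after an estimated prewhitening. Their main result, Theorem 3.2, gives the same normal limit as for the ordinary LP estimator, with $\sigma^2_{LR}=\sigma_e^2/(1-\rho)^2$.

First-order gains are known in other settings. Xiao et al. (2003) obtain one by linear prewhitening when the regressors are random. Linton and Xiao (2007) and Jin et al. (2015) adapt to an unknown error density. The closest work is that of Young et al. (2026), who replace the error variance of the LP estimator by the inverse Fisher information and prove minimaxity in mean square up to a constant factor. They require independent observations, but allow the error law to vary with the covariate, which we do not. For time series with parametric dynamics, adaptive estimators of finite-dimensional parameters are given by Kreiss (1987) and Robinson (2005). Beran (1991) and Beran et al. (2002) study M-estimators with a prescribed score when the errors are functions of a long-memory Gaussian process.

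In this paper both the dynamics and the distribution of the errors are unknown. The theorem of Vilar-Fernández and Francisco-Fernández (2002) is improved in three ways.

1. Under its own hypotheses, a new estimator has the same bias, while $\sigma_e^2$ is replaced by the inverse Fisher information of $e_t$. No density or symmetry is assumed.
2. The same estimator works for nonlinear short-memory errors, for infinite variance down to a sharp moment order, and for a class of long-memory errors (assumption A6). Its variance constant is the number $\sigma_*^2$ in (3.1), whenever this is finite.
3. Under a condition on the score (assumption A7), $\sigma_*^2$ cannot be improved, even with knowledge of the error law.

Several ingredients are borrowed. Formula (3.1) is a long-run version of Huber's (1981) variational definition of Fisher information. Its empirical minimization is related to score matching (Cox, 1985; Hyvärinen, 2005) and to adaptation through a growing set of moments (Newey, 1988). Centring an estimated score over a region much wider than the bandwidth is the principle of Young et al. (2026). The dependence conditions follow Wu (2005).

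Section 2 defines the estimator and Section 3 states its asymptotic properties. Section 4 computes the gain in specific models. The proofs are collected in Section 5.

## 2 Definition of the estimators

Let $\vec\beta(x)=(m^{(j)}(x)/j!)_{j=0}^p$ and write $h=h_n$ for the bandwidth. Let $X$ be the matrix with rows $(1,x_t-x,\dots,(x_t-x)^p)$, and let $W$ be the diagonal matrix with entries $K((x_t-x)/h)$. The ordinary LP estimator is

$$\hat\beta_L(x)=(X^\top WX)^{-1}X^\top W\,(Y_1,\dots,Y_n)^\top. \tag{2.1}$$

We keep this formula and change the responses.

A *test function* is a $C^2$ function $\psi$ of finitely many real arguments, bounded together with its derivatives of order at most two. We write $\dot\psi$ for the sum of its first partial derivatives, and $\psi_t=\psi(\varepsilon_t,\varepsilon_{t-1},\dots)$. Enumerate as $\varphi_1,\varphi_2,\dots$ the test functions

$$\frac{\cos(\lambda^\top z)}{1+|\lambda|^2},\qquad \frac{\sin(\lambda^\top z)}{1+|\lambda|^2},\qquad \lambda\in\mathbb Q^j,\ j\ge1,$$

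in such a way that $\varphi_i$ has at most $i$ arguments. Put

$$N=\lceil nh\rceil,\qquad M=\lfloor n/N\rfloor,\qquad k=\lceil\sqrt{\log N}\rceil,$$

and regard $\varphi=(\varphi_1,\dots,\varphi_k)^\top$ as a function of $k$ arguments.

First, divide $\{1,\dots,n\}$ into $\lceil N^{0.3}\rceil$ intervals whose lengths differ by at most one. Let $\bar m_t$ be the mean of the responses in the interval containing $t$. With $Y_s=Y_1$ for $s\le0$, define

$$\hat\epsilon_t=(Y_{t-i}-\bar m_t)_{i=0}^{k-1},\qquad \hat a=\frac1n\sum_{t=1}^n\dot\varphi(\hat\epsilon_t),\qquad Z_t=\hat a\,\bar m_t+\varphi(\hat\epsilon_t)-\frac1n\sum_{s=1}^n\varphi(\hat\epsilon_s). \tag{2.2}$$

When $\hat a^\top\theta=1$, the series $\theta^\top Z_t$ has approximately the same trend as $Y_t$, but a different noise. The next step chooses $\theta$ to make this noise small at the scale of the bandwidth.

Divide $\{1,\dots,MN\}$ into $M$ consecutive blocks of length $N$. On block $\nu$, let $(g_{\nu,t})_t$ be the values of a polynomial in $x_t$ of degree $p+2$ that is orthogonal on the block to all polynomials of lower degree and has $\sum_tg_{\nu,t}^2=1$. Outside the block, $g_{\nu,t}=0$. Set

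$$U_\nu=\sum_tg_{\nu,t}Z_t,\qquad \hat V=\frac1M\sum_{\nu=1}^MU_\nu U_\nu^\top+\frac1kI_k,\qquad \hat\sigma^2=\frac1{\hat a^\top\hat V^{-1}\hat a},\qquad \hat\theta=\hat\sigma^2\hat V^{-1}\hat a. \tag{2.3}$$

Thus $\hat\theta$ minimizes $\theta^\top\hat V\theta$ subject to $\hat a^\top\theta=1$, and $\hat\sigma^2$ is the minimum. The proposed estimator is

$$\hat\beta_E(x)=(X^\top WX)^{-1}X^\top W\,(\tilde Y_1,\dots,\tilde Y_n)^\top,\qquad \tilde Y_t=\hat\theta^\top Z_t. \tag{2.4}$$

If $\hat a=0$, put $\tilde Y_t=Y_t$ and $\hat\sigma=1$. We write $\hat m_E^{(j)}(x)$ for $j!$ times component $j$ of $\hat\beta_E(x)$.

## 3 Asymptotic analysis

The first five assumptions are those of Vilar-Fernández and Francisco-Fernández (2002).

**A.1.** $f\in C^1[0,1]$ and $m\in C^{p+1}[0,1]$.

**A.2.** $K$ is symmetric, Lipschitz on its support $[-1,1]$, and positive on $(-1,1)$.

**A.3.** The point $x\in(0,1)$ is fixed.

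**A.4.** $h\to0$ and $nh\to\infty$.

**A.5.** $nh^{2p+3}\to C_0<\infty$.

The autoregressive model is replaced by the following assumption. Here $\{e_t\}$ is i.i.d., and a superscript $*$ means that $e_0$ is replaced by an independent copy.

**A.6.** One of the following conditions holds.

- **(S)** $\varepsilon_t=G(e_t,e_{t-1},\dots)$, and there are $q\in(1,2]$ and $c_0>0$ such that
$$E|\varepsilon_0|^q<\infty,\qquad \sum_{j\ge1}j^{c_0}\big(E|\varepsilon_j-\varepsilon_j^*|^q\big)^{1/2}<\infty,\qquad nh=O(n^{2-2/q}).$$
- **(L)** $\varepsilon_t=G(\xi_t)$, where $\xi_t=\sum_{j\ge0}\alpha_je_{t-j}$ and $e_t\sim N(0,1)$. The coefficients satisfy $\sum\alpha_j^2=1$, $\alpha_0\neq0$ and $\alpha_j\sim c_\alpha j^{-(1+D)/2}$, with $c_\alpha>0$ and $1/2<D<1$. The function $G$ is a difference of two monotone functions that are square integrable under $N(0,1)$. Finally, $nh=o(n^D)$.

The bandwidth condition in (S) follows from A5 whenever $q\ge(2p+3)/(p+2)$. In particular, (S) holds for every stationary AR(1) process with $|\rho|<1$ and i.i.d. innovations of finite variance. The estimator does not use $q$ or $D$, nor the knowledge of which case holds.

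For a test function $\psi$, let $a(\psi)=E\dot\psi_0$ and

$$v(\psi)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\psi_t\Big)\in[0,\infty].$$

The limit exists under A6, as shown in Section 5. Define

$$\sigma_*^2=\inf\{v(\psi):\ a(\psi)=1\}. \tag{3.1}$$

**Proposition 3.1.** *Under (S), $\sigma_*^2<\infty$. If $q=2$, then $\sigma_*^2\le\sigma_{LR}^2$.*

An array of deterministic weights $w=(w_t)_{t\in\mathbb Z}$ is called *admissible* if it vanishes outside a subinterval of $\{1,\dots,n\}$ of length $O(N)$ and $\sum_t|w_{t+1}-w_t|=O(N^{-1/2})$. We write $|w|^2=\sum_tw_t^2$.

**Proposition 3.2.** *Assume A1–A6 and $\sigma_*<\infty$. Then $\hat\sigma^2\to\sigma_*^2$ in probability. For admissible weights with $|w|^2\to B$,*

$$\sum_tw_t\big(\tilde Y_t-m(x_t)\big)\xrightarrow{\mathcal L}N(0,B\sigma_*^2). \tag{3.2}$$

*Moreover, (3.2) holds along every sequence $m=m_n\in C^{p+1}[0,1]$ for which $m_n'$ and $m_n^{(p+1)}$ are uniformly bounded.*

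Let $H=\operatorname{diag}(1,h,\dots,h^p)$. For $0\le i,j\le p$, put

$$S=\Big(\int z^{i+j}K\Big),\qquad \tilde S=\Big(\int z^{i+j}K^2\Big),\qquad \vec\mu=\Big(\int z^{p+1+i}K\Big).$$

**Theorem 3.1.** *Assume A1–A6 and, in case (L), $\sigma_*<\infty$. Then*

$$\sqrt{nh}\left[H\big(\hat\beta_E(x)-\vec\beta(x)\big)-\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}S^{-1}\vec\mu\right]\xrightarrow{\mathcal L}N_{p+1}(0,\Sigma_*), \tag{3.3}$$

*where*

$$\Sigma_*=\frac{\sigma_*^2}{f(x)}S^{-1}\tilde SS^{-1}.$$

*Along the sequences $m_n$ of Proposition 3.2, $\sqrt{nh}\,H\big(\hat\beta_E(x)-E\hat\beta_L(x)\big)$ has the same limit.*

The case $\sigma_*=0$ is included, and the limit is then the point mass at zero. Let $B_j$ be entry $j$ of $S^{-1}\vec\mu$ and $V_j$ diagonal entry $j$ of $S^{-1}\tilde SS^{-1}$. Slutsky's lemma gives a studentized version.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $\sigma_*>0$, then for $0\le j\le p$,*

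$$\frac{\sqrt{nh^{1+2j}f(x)}}{j!\,\hat\sigma\sqrt{V_j}}\left[\hat m_E^{(j)}(x)-m^{(j)}(x)-h^{p+1-j}\frac{m^{(p+1)}(x)}{(p+1)!}j!B_j\right]\xrightarrow{\mathcal L}N(0,1).$$

The usual formulas for the optimal bandwidth therefore apply with $\sigma_*^2$ in place of $\sigma_{LR}^2$. Suppose that (S) holds with $q=2$, that $\sigma_*>0$ and that the leading bias is nonzero. Then the smallest asymptotic mean squared error (AMSE), computed from the limit law, is multiplied by

$$\big(\sigma_*^2/\sigma_{LR}^2\big)^{2(p+1-j)/(2p+3)}. \tag{3.4}$$

The lower bounds need one more assumption, which is verified in Section 4 for three families of processes.

**A.7.** There is a centred, square-integrable sequence $s_t=s\big((e_{t+j})_{j\in\mathbb Z}\big)$ with the following two properties.

- $E[\partial\Psi/\partial\varepsilon_t]=E[\Psi s_t]$ for every $t$ and every test function $\Psi$ of finitely many errors.
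- For every $\eta>0$ there is a test function $\psi$ with $v(\psi)<\infty$ such that $s_t-\psi_t$ has a bounded spectral density that is at most $\eta$ near the origin.

In the next two theorems, competing estimators may depend on the law of the errors. The first concerns estimators that share the bias of the LP fit under local changes of $m$.

**Theorem 3.2.** *Assume A1–A7 and $\sigma_*<\infty$. Then $\sigma_*>0$. Let $\tilde\beta$ be an estimator and $\Sigma$ a matrix such that, for every $\chi\in C_c^\infty(\mathbb R)$,*

$$\sqrt{nh}\,H\big(\tilde\beta-E\hat\beta_L(x)\big)\xrightarrow{\mathcal L}N_{p+1}(0,\Sigma)$$

*when the regression function is $m+(nh)^{-1/2}\chi((\cdot-x)/h)$. Then $\Sigma-\Sigma_*$ is positive semidefinite.*

When $C_0>0$, Theorem 3.1 shows that $\hat\beta_E$ is such an estimator, with $\Sigma=\Sigma_*$.

The second theorem concerns all estimators. Fix $\Lambda>0$. Let $\mathcal M_L$ consist of the functions $m\in C^{p+1}[0,1]$ with $|m'|\le L$, $|m^{(p+1)}|\le L$ and

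$$\Big|m(y)-\sum_{j=0}^p\frac{m^{(j)}(x)}{j!}(y-x)^j\Big|\le\Lambda|y-x|^{p+1},\qquad 0\le y\le1.$$

This is a class of the type used by Fan (1993). For an estimator $T$ of $m(x)$, define

$$\mathcal R_n(T,L)=\sup_{m\in\mathcal M_L}\ \max_{\pm}\ P\big\{\pm(T-m(x))>\Lambda h^{p+1}\big\}.$$

**Theorem 3.3.** *Assume A1–A7, $\sigma_*<\infty$ and $C_0>0$. Let $p\in\{0,1\}$ and $K(z)=(1-|z|^{p+1})_+$, and put*

$$z_*=\frac{\Lambda}{\sigma_*}\Big(C_0f(x)\int K^2\Big)^{1/2}.$$

*Then, with $\Phi$ the standard normal distribution function,*

$$\sup_L\limsup_{n\to\infty}\mathcal R_n\big(\hat m_E(x),L\big)=\sup_L\liminf_{n\to\infty}\inf_T\mathcal R_n(T,L)=\Phi(-z_*).$$

Finally, the moment order cannot be reduced when $C_0>0$.

**Proposition 3.3.** *Let $1<q<(2p+3)/(p+2)$. For every sequence of estimators $T_n$ there are a constant function $m$ and centred i.i.d. errors, with finite $q$th moment and finite Fisher information, such that $n^{(p+1)/(2p+3)}(T_n-m(x))$ is not bounded in probability.*

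## 4 Efficiency study

The comparisons in this section are exact calculations of limits. Let $I_e=\int(f_e')^2/f_e$ if $e_0$ has an absolutely continuous density $f_e$, and let $I_e=\infty$ otherwise.

**Proposition 4.1.** *Let $\varepsilon_t=\sum_{j\ge0}\alpha_je_{t-j}$, where $Ee_0=0$, $E|e_0|^q<\infty$ and $\sum j^{c_0}|\alpha_j|^{q/2}<\infty$ for some $q\in(1,2]$ and $c_0>0$. Suppose that $A(z)=\sum\alpha_jz^j$ has on the unit circle a reciprocal $\sum_{j\in\mathbb Z}\tilde\alpha_jz^j$ with $\sum|\tilde\alpha_j|^{q/2}<\infty$. Then*

$$\sigma_*^2=A(1)^2/I_e,$$

*and A7 holds if $I_e<\infty$.*

This includes the causal ARMA models with no moving average root on the unit circle. For AR(1) errors,

$$\Sigma_*=\frac{1}{I_e\,(1-\rho)^2f(x)}\,S^{-1}\tilde SS^{-1}.$$

This is $1/(\sigma_e^2I_e)$ times the covariance matrix of Vilar-Fernández and Francisco-Fernández (2002). By the Cauchy–Schwarz inequality, $\sigma_e^2I_e\ge1$, with equality only for normal innovations. Table 1 gives some values, none of which depends on $\rho$.

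| Centred innovations | Variance ratio | AMSE ratio |
|---|---|---|
| Normal | $1$ | $1$ |
| Logistic | $9/\pi^2$ | $0.929$ |
| Laplace, or Student $t_3$ | $1/2$ | $0.574$ |
| Gamma with shape 3 | $1/3$ | $0.415$ |

Table 1: *$\hat\beta_E$ relative to the linearly prewhitened estimator. The last column is (3.4) with $p=1$, $j=0$.*

For uniform, exponential or discrete innovations, $I_e=\infty$ and the left side of (3.3) tends to zero in probability.

Nonlinear dynamics are covered by the next result.

**Proposition 4.2.** *Suppose that (S) holds and that $\{\varepsilon_t\}$ is a Markov chain of finite order with summable maximal correlation ($\rho$-mixing) coefficients. Suppose that its transition density is positive and $C^1$, with a logarithmic gradient that is square integrable under the stationary law. Then A7 holds.*

The constant can also be computed under long memory. Let $\xi_t$ be the Gaussian FARIMA$(0,(1-D)/2,0)$ process of unit variance, with $1/2<D<1$, autocovariances $\gamma$ and spectral density $f_\xi$. Define $\tilde\gamma$ by $\sum_j\tilde\gamma(j)e^{ij\lambda}=1/(2\pi f_\xi(\lambda))$.

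**Proposition 4.3.** *Suppose that (L) holds for this process, with $G'>0$. Suppose that $\kappa=1/G'$ is $C^2$ and that $\kappa,\kappa',\kappa''$ grow at most exponentially. Then A7 holds and*

$$\sigma_*^{-2}=E\kappa'(\xi_0)^2+\sum_j\tilde\gamma(j)\operatorname{Cov}\big(\kappa(\xi_0),\kappa(\xi_j)\big).$$

*The right side is positive unless $G$ is affine.*

All these statements concern a fixed error law and a deterministic bandwidth. The tuning constants in Section 2 were chosen to keep the proofs simple, and no finite-sample claim is made.

## 5 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|=\|\cdot\|_2$. We set $D=1$ under (S) and $q=2$ under (L).

A quantity is *negligible* if it is $O_P(N^{-c})$ for some $c>0$. Since $C^k=N^{o(1)}$, multiplication by $C^k$ preserves negligibility. By A5, $N/n$ and $1/M$ are negligible.

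Let $\mathcal F_t=\sigma(e_s:s\le t)$ and $P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. If $X_t$ is a centred, square-integrable, stationary function of the innovations, then $X_t=\sum_jP_{t-j}X_t$. Jensen's inequality and orthogonality give

$$\|P_0X_j\|\le\|X_j-X_j^*\|,\qquad \Big\|\sum_tw_tX_t\Big\|\le|w|\sum_j\|P_0X_j\|. \tag{5.1}$$

The absolute autocovariances of $X_t$ sum to at most $(\sum_j\|P_0X_j\|)^2$.

Let $\mathcal C_k$ be the class of $C^1$ functions of $k$ arguments that are bounded by one, together with their first partial derivatives. Under (L), $\gamma(j)=E\xi_0\xi_j\sim c_\gamma j^{-D}$ with $c_\gamma>0$, and we write

$$\psi_t-E\psi_t=\sum_{i=0}^{k-1}b_i\xi_{t-i}+r_t(\psi),\qquad J(\psi)=\sum_ib_i, \tag{5.2}$$

where the first sum is the linear projection on $\xi_t,\dots,\xi_{t-k+1}$. Gaussian conditional expectations are linear, so $r_t(\psi)$ is orthogonal to every $\xi_s$. Under (S) we set $b=0$ and $J=0$, and all terms involving $\xi$ are omitted. Put

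$$r_t^{(\ell)}=E(r_t\,|\,e_{t-\ell},\dots,e_t).$$

In the first two lemmas $k$ is arbitrary. The treatment of case (L) in the first follows the projection method of Ho and Hsing (1997).

**Lemma 5.1.** *Under A6, uniformly in $k\ge1$, $\ell\ge0$ and $\psi\in\mathcal C_k$,*

$$|b|+\|r_0\|_4\le C^k,\qquad \sum_{j\ge\ell}\|P_0r_j\|+\|r_0-r_0^{(\ell)}\|\le C^k(1+\ell)^{-c}.$$

*Proof.* Under (S), let $d_j=(E|\varepsilon_j-\varepsilon_j^*|^q)^{1/2}$, which is zero for $j<0$. Since $\min(2,y)^2\le4y^q$, we have $\|r_j-r_j^*\|\le2\sum_{i<k}d_{j-i}$. Each of the two terms in the second assertion is at most $\sum_{j\ge\ell}\|r_j-r_j^*\|$, the first by (5.1) and the second by telescoping. This proves the lemma under (S).

Under (L), write

$$\vec\xi_j=(\xi_j,\dots,\xi_{j-k+1})^\top=\mathsf A\,(e_j,\dots,e_{j-k+1})^\top+\mathsf V_j,$$

where $\mathsf V_j$ is $\mathcal F_{j-k}$-measurable. The matrix $\mathsf A$ is triangular, with diagonal $\alpha_0$ and entries bounded by one, so its inverse has norm at most $C^k$. Therefore $E(\psi_j|\mathcal F_{j-k})=\Psi(\mathsf V_j)$, where $\Psi$ is a Gaussian convolution of a bounded function and has gradient and Hessian bounded by $C^k$. Gaussian integration by parts gives $b=E\nabla\Psi(\mathsf V_j)$. The first assertion follows.

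For $j\ge k$, put $T_j=E(\vec\xi_j|\mathcal F_0)$ and $\Psi_j(y)=E\Psi(\mathsf V_j-T_j+y)-b^\top y$. Then $E(r_j|\mathcal F_0)=\Psi_j(T_j)-E\psi_0$ and $E\nabla\Psi_j(T_j)=0$. The Hessian bound gives $|\nabla\Psi_j(y)|\le C^k(|y|+E|T_j|)$. Hence

$$\|P_0r_j\|\le\|\Psi_j(T_j)-\Psi_j(T_j^*)\|\le C^k\|T_j-T_j^*\|_4\|T_j\|_4\le C^kj^{-(1+D)/2}j^{-D/2}.$$

As $D>1/2$, this bounds the tail sum. The terms with $j<k$ are absorbed in $C^k$.

For the last term we may assume $\ell\ge2k$. Let $\xi'_t$ be obtained from $\xi_t$ by resampling all $e_s$ with $s<-\ell$. Then $\|\xi_{-i}-\xi'_{-i}\|\le u:=C\ell^{-D/2}$ for $0\le i<k$. If $G$ is nondecreasing,

$$E|G(\xi_{-i})-G(\xi'_{-i})|\le E\big[G(\xi_0+\sqrt u)-G(\xi_0-\sqrt u)\big]+2\|G(\xi_0)\|\,P\big(|\xi_{-i}-\xi'_{-i}|>\sqrt u\big)^{1/2}\le C\sqrt u,$$

because $y\mapsto EG(\xi_0+y)=E[G(\xi_0)e^{y\xi_0-y^2/2}]$ is smooth. The bound extends to differences of monotone functions. The resampling thus changes $\psi_0$ by at most $Ck\sqrt u$ in mean square, and the linear term in (5.2) by at most $C^ku$ in $L^2$. This bounds $\|r_0-r_0^{(\ell)}\|$. □

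Define the positive semidefinite form

$$\Gamma(\psi,\tilde\psi)=\sum_jE\,r_0(\psi)r_j(\tilde\psi),\qquad \Gamma(\psi)=\Gamma(\psi,\psi).$$

By (5.2), $v(\psi)=\Gamma(\psi)$ if $J(\psi)=0$, since the linear term then telescopes. Otherwise $v(\psi)=\infty$. By (5.1) and (5.2), if $\psi\in\mathcal C_k$ and the numbers $|u_t|\le1$ are supported on an interval of length $\ell$, then

$$\Big\|\sum_tu_t(\psi_t-E\psi_t)\Big\|^2\le C^k\ell^{2-D}. \tag{5.3}$$

**Lemma 5.2.** *Assume A6. Let $w$ be admissible and $\psi,\tilde\psi\in\mathcal C_k$. Then:*

(a) $\big\|\sum w_t\{\psi_t-E\psi_t-J(\psi)\xi_t-r_t(\psi)\}\big\|\le C^kN^{-1/2}$.

(b) $\big|\operatorname{Cov}\big(\sum w_tr_t(\psi),\sum w_tr_t(\tilde\psi)\big)-|w|^2\Gamma(\psi,\tilde\psi)\big|\le C^kN^{-c}$.

(c) $\big\|\sum w_t(r_t-r_t^{(\ell)})\big\|\le C^k\ell^{-c}$ *for $\ell\ge1$.*

(d) *If $\psi$ is fixed and $|w|^2\to B$, then $\sum w_tr_t(\psi)\xrightarrow{\mathcal L}N(0,B\Gamma(\psi))$.*

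*Proof.* The sum in (a) equals $\sum_ib_i\sum_t(w_{t+i}-w_t)\xi_t$, and the triangle inequality applies.

For (b), we have $|\sum_tw_tw_{t+j}-|w|^2|\le C\min(1,|j|/N)$. By Lemma 5.1, the absolute cross-covariances at lags $|j|\ge\sqrt N$ sum to at most $C^kN^{-c}$. Split the sum over lags at $\sqrt N$.

For (c), conditional expectations given subsets of independent variables commute. Thus

$$\|P_0(r_j-r_j^{(\ell)})\|\le\min\big(2\|P_0r_j\|,\ \|r_0-r_0^{(\ell)}\|\big).$$

The sum over $j$ is at most $C^k(j_0\ell^{-c}+j_0^{-c})$ for every integer $j_0\ge1$. Take $j_0=\lceil\ell^{c/2}\rceil$ and use (5.1).

For (d), the central limit theorem for $\ell$-dependent arrays applies to $\sum w_tr_t^{(\ell)}$, since fourth moments are bounded and $\max|w_t|=O(N^{-1/2})$. Let $\ell\to\infty$ and use (b) and (c). □

In the next two lemmas, $m$ may vary with $n$ as in Proposition 3.2. Let $a$ and $J$ be the vectors with entries $a(\varphi_i)$ and $J(\varphi_i)$, $i\le k$. From now on $\varphi_t$ and $\dot\varphi_t$ denote the vectors $\varphi$ and $\dot\varphi$ evaluated at $(\varepsilon_t,\dots,\varepsilon_{t-k+1})$. Put

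$$\delta_t=m(x_t)-\bar m_t,\qquad \zeta_t=\varphi(\hat\epsilon_t)-\varphi_t-\hat a\delta_t.$$

Write $\bar\varepsilon,\bar\varphi,\bar\zeta$ for averages over $1\le t\le n$. The average of $\delta_t$ is $-\bar\varepsilon$, so (2.2) becomes

$$Z_t=\hat a\,\{m(x_t)+\bar\varepsilon\}+(\varphi_t-\bar\varphi)+(\zeta_t-\bar\zeta). \tag{5.4}$$

**Lemma 5.3.** *Under A1–A6, $\sqrt N\bar\varepsilon=o_P(1)$. For admissible $w$, the following quantities are negligible:*

$$\hat a-a,\qquad \sum_tw_t\zeta_t,\qquad \sqrt N\bar\zeta,\qquad \frac1M\sum_\nu\Big|\sum_tg_{\nu,t}\zeta_t\Big|^2.$$

*Proof. Step 1: means of the errors.* Under (S), apply the inequality $E|\sum X_t|^q\le2\sum E|X_t|^q$ for martingale differences (von Bahr and Esseen, 1965) to $X_t=P_{t-j}\varepsilon_t$, and sum the norms over $j$. Since $\sum_j\|P_0\varepsilon_j\|_q\le\sum_jd_j^{2/q}<\infty$, a mean of $\ell$ consecutive errors has $L^q$ norm $O(\ell^{1/q-1})$.

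If $q<2$, this norm is $o(\ell^{1/q-1})$. Indeed, each $P_{t-j}\varepsilon_t$ splits into a bounded martingale difference and one of arbitrarily small $L^q$ norm, and dominated convergence applies in $j$.

Under (L), the Hermite expansion gives $|E\varepsilon_0\varepsilon_j|\le C|\gamma(j)|$, so such a mean has $L^2$ norm $O(\ell^{-D/2})$. In all cases, A4 and A6 give $\sqrt N\bar\varepsilon=o_P(1)$.

*Step 2: the pilot.* For $t$ in a pilot interval $I$, write $\delta_t=\delta_t^0-\bar\varepsilon_I$. Here $\bar\varepsilon_I$ is the mean error on $I$, and $\delta^0_t$ is deterministic with $|\delta_t^0|\le CN^{-0.3}$. Put

$$\Delta=\Big(\sum_I|\bar\varepsilon_I|^q\Big)^{1/q},\qquad \Delta_0=N^{0.15D-0.35}\le N^{-0.2}.$$

Step 1 and the bandwidth conditions in A6 yield $E|\bar\varepsilon_I|^q\le CN^{-0.3}\Delta_0^q$. Hence $\Delta=O_P(\Delta_0)$. Also, $|\bar\varepsilon_I|^j\le\Delta^{j-q}|\bar\varepsilon_I|^q$ for $j=2,4$. Consequently, for any deterministic probability weights $(\pi_t)$,

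$$\sum_t\pi_t\delta_t^2=O_P(N^{-0.6}),\qquad \sum_t\pi_t\delta_t^4=O_P(N^{-1.1}). \tag{5.5}$$

For $t\ge k$, coordinate $i$ of $\hat\epsilon_t$ is $\varepsilon_{t-i}+\delta_t+O(k/n)$. Thus (5.5) and (5.3), applied to $\dot\varphi$, give $|\hat a-a|=O_P(C^kN^{-0.3})$.

*Step 3: second-order terms.* By Taylor's formula, $\zeta_t=\delta_t(\dot\varphi_t-a)+\zeta_t'$, where

$$|\zeta_t'|\le C^k\big(\delta_t^2+|\hat a-a|^2+n^{-1}+1_{\{t<k\}}\big).$$

The first bound in (5.5) shows that $\sum|w_t||\zeta'_t|$ and $\sqrt Nn^{-1}\sum|\zeta_t'|$ are negligible. The second shows that

$$\frac1M\sum_\nu\Big|\sum_tg_{\nu,t}\zeta'_t\Big|^2\le\frac1M\sum_t|\zeta_t'|^2$$

is negligible.

*Step 4: first-order terms.* Since $\sum_I\bar\varepsilon_I^2\le\Delta^2$,

$$\Big|\sum_tw_t\delta_t(\dot\varphi_t-a)\Big|\le T_1(w)+\Delta\,T_2(w),$$

where

$$T_1(w)=\Big|\sum_tw_t\delta_t^0(\dot\varphi_t-a)\Big|,\qquad T_2(w)^2=\sum_I\Big|\sum_{t\in I}w_t(\dot\varphi_t-a)\Big|^2.$$

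By (5.3), $ET_1^2\le C^kN^{0.4-D}$ and $\Delta_0^2ET_2^2\le C^kN^{0.3-0.7D}$. Both exponents are negative. As $\Delta$ does not depend on $w$, the squared first-order term has a negligible average over any uniformly admissible family of weights.

This handles a single $w$. It also handles $\sqrt N\bar\zeta$, on cutting $\{1,\dots,n\}$ into $\lceil n/N\rceil$ intervals of length at most $N$.

It remains to check that the $g_\nu$ are uniformly admissible. Rescale the design points of block $\nu$ affinely to points $u_t$ running from $0$ to $1$. Since $f$ is positive and uniformly continuous, these differ from an equispaced grid by $o(1)$, uniformly in $\nu$. Up to sign, it follows that

$$\sqrt Ng_{\nu,t}=\Pi_\nu(u_t), \tag{5.6}$$

where the polynomials $\Pi_\nu$ converge, uniformly in $\nu$, to the normalized Legendre polynomial $\Pi$ of degree $p+2$ on $[0,1]$. This gives admissibility. □

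Put

$$\tau_\nu=\sum_tg_{\nu,t}m(x_t),\qquad \bar\tau^2=\frac1M\sum_\nu\tau_\nu^2,\qquad y(\theta)=N^{(1-D)/2}J^\top\theta,\qquad F(\theta)=\Gamma(\theta^\top\varphi)+\frac{|\theta|^2}k.$$

Taylor's formula and A5 give $\max|\tau_\nu|=O(\sqrt Nh^{p+1})=O(1)$. For fixed $m$, expansion to degree $p+1$ and uniform continuity of $m^{(p+1)}$ give $\max|\tau_\nu|=o(1)$.

**Lemma 5.4.** *Under A1–A6 there are numbers $\omega_n\to\omega>0$ and a negligible variable $\eta_n$ such that, for all $\theta$ with $\hat a^\top\theta=1$,*

$$\big|\theta^\top\hat V\theta-\bar\tau^2-\omega_ny(\theta)^2-F(\theta)\big|\le\eta_n\{1+y(\theta)^2+|\theta|^2\}.$$

*Proof.* Let

$$\Xi_\nu=N^{(D-1)/2}\sum_tg_{\nu,t}\xi_t,\qquad R_\nu=\sum_tg_{\nu,t}r_t(\varphi).$$

Since $\sum_tg_{\nu,t}=0$, formula (5.4) and Lemmas 5.2(a) and 5.3 give

$$\theta^\top U_\nu=\tau_\nu+y(\theta)\Xi_\nu+\theta^\top(R_\nu+R'_\nu), \tag{5.7}$$

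where $M^{-1}\sum|R_\nu'|^2$ is negligible.

Let $\mathsf W_\nu=(\tau_\nu,\Xi_\nu,R_\nu^\top)^\top$. Its second moment matrix is block diagonal, with blocks $\tau_\nu^2$, $E\Xi_\nu^2$ and $ER_\nu R_\nu^\top$. By Lemma 5.2(b), the last block differs from $(\Gamma(\varphi_i,\varphi_j))$ by $O(C^kN^{-c})$. Under (L), (5.6) gives

$$\omega_n:=\frac1M\sum_\nu E\Xi_\nu^2\longrightarrow c_\gamma\int_0^1\!\!\int_0^1\frac{\Pi(u)\Pi(u')}{|u-u'|^D}\,du\,du'.$$

The limit is positive because $|u|^{-D}$ has a positive Fourier transform. Under (S), $y=0$ and we set $\omega_n=1$.

Let $1\le\ell\le N$. In $R_\nu$, replace $r_t$ by $r_t^{(\ell)}$. Replace $\Xi_\nu$ by its conditional expectation given the $e_s$ with $(\nu-\ell-1)N<s\le\nu N$. The second change has $L^2$ norm at most

$$CN^{(D-1)/2}N^{1/2}(\ell N)^{-D/2}=C\ell^{-D/2}.$$

By Lemma 5.2(c), the modified vectors are therefore within $C^k\ell^{-c}$ of $\mathsf W_\nu$ in $L^2$. They are $\ell$-dependent in $\nu$. Their $L^4$ norms are at most $C^k\ell$, as is seen by splitting $\sum_tg_{\nu,t}r_t^{(\ell)}$ into $\ell+1$ sums of independent terms. Hence

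$$E\Big|\frac1M\sum_\nu\big(\mathsf W_\nu\mathsf W_\nu^\top-E\mathsf W_\nu\mathsf W_\nu^\top\big)\Big|\le C^k\big(\ell^{-c}+\ell^{5/2}M^{-1/2}\big).$$

This is negligible when $\ell$ is a small enough power of $N$. The lemma follows from (5.7) and the Cauchy–Schwarz inequality. □

**Lemma 5.5.** *Assume A6 and $\sigma_*<\infty$. For large $k$, the set $\mathcal A_k=\{\theta\in\mathbb R^k:a^\top\theta=1,\ J^\top\theta=0\}$ is nonempty, and*

$$\operatorname{dist}(\theta,\mathcal A_k)\le C\big(|a^\top\theta-1|+|J^\top\theta|\big).$$

*The minimizer $\theta^\circ$ of $F$ on $\mathcal A_k$ satisfies $F(\theta^\circ)\to\sigma_*^2$.*

*Proof.* Let $\psi$ be a test function. Multiply it by a smooth cutoff on a large cube, extend it with a period that is an integer multiple of $2\pi$, and take Fejér means. This gives finite combinations $\psi^{(i)}$ of the $\varphi_j$ that converge to $\psi$ pointwise and boundedly, together with their first derivatives.

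Then $(a,J)(\psi^{(i)})\to(a,J)(\psi)$. Also $\Gamma(\psi^{(i)}-\psi)\to0$ by (5.1), because each projection tends to zero and Lemma 5.1 bounds the tails uniformly.

Subspaces of $\mathbb R^2$ are closed, so the linear map $(a,J)$ has the same range on the span of the $\varphi_j$ as on all test functions. This range contains $(1,0)$, because $\sigma_*<\infty$. Choose a linear right inverse on the range, with values in the span of finitely many $\varphi_j$.

Correcting $\theta$ by this right inverse proves the first two assertions. Correcting the $\psi^{(i)}$ in the same way, for a nearly optimal $\psi$ in (3.1), proves $\limsup F(\theta^\circ)\le\sigma_*^2$. The inequality $F(\theta^\circ)\ge\sigma_*^2$ holds by definition. □

**Proof of Proposition 3.1.** Let $\psi^R(z)=R\tanh(z/R)$. Then $a(\psi^R)>0$ and $v(\psi^R)<\infty$, so $\sigma_*<\infty$.

Let $q=2$. The function $z-\psi^R(z)$ is 1-Lipschitz, and therefore

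$$\|P_0(\varepsilon_j-\psi_j^R)\|\le\min\big(d_j,\|\varepsilon_0-\psi_0^R\|\big).$$

As $R\to\infty$, (5.1) and dominated convergence give $v(\psi^R)\to\sigma_{LR}^2$ and $a(\psi^R)\to1$. □

**Proof of Proposition 3.2.** *Step 1: $\hat\theta$ is close to $\theta^\circ$.* Since $|\theta^\circ|^2=O(k)$, the quantity $\hat a^\top\theta^\circ-1$ is negligible. With probability tending to one, $\hat\theta$ can therefore be compared with $\theta^\circ/(\hat a^\top\theta^\circ)$, at which $y=0$. Writing $\hat y=y(\hat\theta)$, Lemma 5.4 gives

$$\omega_n\hat y^2+F(\hat\theta)\le F(\theta^\circ)+\eta_n'\big(1+\hat y^2+|\hat\theta|^2\big), \tag{5.8}$$

with $\eta_n'$ negligible. As $F(\theta)\ge|\theta|^2/k$ and $k\eta_n'=o_P(1)$, we get $\hat y=O_P(1)$ and $|\hat\theta|^2=O_P(k)$. The last term of (5.8) is thus negligible, and so are $J^\top\hat\theta$ and $a^\top\hat\theta-1$.

By Lemma 5.5 there is $\tilde\theta\in\mathcal A_k$ with $\tilde\theta-\hat\theta$ negligible. The matrix of $F$ has norm at most $C^k$, so $F(\tilde\theta)-F(\hat\theta)$ is negligible. Since $\theta^\circ$ minimizes a quadratic form on an affine set,

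$$F(\tilde\theta)-F(\theta^\circ)=F(\tilde\theta-\theta^\circ)\ge|\tilde\theta-\theta^\circ|^2/k.$$

Inserting this in (5.8) shows that

$$\hat y\quad\text{and}\quad\hat\theta-\theta^\circ\quad\text{are negligible.} \tag{5.9}$$

Lemma 5.4 now gives $\hat\sigma^2=\bar\tau^2+F(\theta^\circ)+o_P(1)$. For fixed $m$, this tends to $\sigma_*^2$.

*Step 2: linearization.* By (5.1) and (5.2),

$$\sqrt N\hat\theta^\top(\bar\varphi-E\bar\varphi)=J^\top\hat\theta\cdot O_P\big(\sqrt{N/n^D}\big)+O_P\big(C^k\sqrt{N/n}\big)=o_P(1).$$

Let $\psi^\circ=\theta^{\circ\top}\varphi$. Use (5.4), the identity $\hat a^\top\hat\theta=1$, the bound $\sum|w_t|=O(\sqrt N)$, and Lemmas 5.2(a) and 5.3. They give

$$\begin{aligned}\sum_tw_t\big(\tilde Y_t-m(x_t)\big)&=\hat y\,N^{(D-1)/2}\sum_tw_t\xi_t+\hat\theta^\top\sum_tw_tr_t(\varphi)+o_P(1)\\&=\sum_tw_tr_t(\psi^\circ)+o_P(1).\end{aligned}$$

The last step uses (5.9), since the factors multiplying $\hat y$ and $\hat\theta$ are $O_P(1)$ and $O_P(C^k)$.

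*Step 3: the limit.* Given $\eta>0$, fix a test function $\psi$ with $a(\psi)=1$, $J(\psi)=0$ and $\Gamma(\psi)\le\sigma_*^2+\eta$. The midpoint of $\psi$ and $\psi^\circ$ satisfies the same two constraints, so

$$\Gamma(\psi^\circ-\psi)=2\Gamma(\psi^\circ)+2\Gamma(\psi)-4\Gamma\Big(\frac{\psi^\circ+\psi}2\Big)\le2\eta+o(1).$$

The function $\psi^\circ-\psi$ is $O(k)$ times a member of $\mathcal C_k$. Lemma 5.2(b) therefore gives

$$\limsup\Big\|\sum_tw_tr_t(\psi^\circ-\psi)\Big\|^2\le2\eta B.$$

Apply Lemma 5.2(d) to $\psi$ and let $\eta\to0$. □

**Proof of Theorem 3.1.** Let $z_t=(x_t-x)/h$. By Riemann approximation,

$$S_n=(nh)^{-1}H^{-1}X^\top WXH^{-1}\to f(x)S,$$

and $S$ is positive definite by A2. For $u\in\mathbb R^{p+1}$,

$$\sqrt{nh}\,u^\top H\big(\hat\beta_E(x)-E\hat\beta_L(x)\big)=\sum_tw_t\big(\tilde Y_t-m(x_t)\big),$$

where

$$w_t=(nh)^{-1/2}u^\top S_n^{-1}(1,z_t,\dots,z_t^p)^\top K(z_t).$$

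These weights are admissible by A2, and $|w|^2\to u^\top S^{-1}\tilde SS^{-1}u/f(x)$. Proposition 3.2 and the Cramér–Wold device prove the last assertion of the theorem. For fixed $m$, Taylor's formula gives

$$H\big(E\hat\beta_L(x)-\vec\beta(x)\big)=\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}S^{-1}\vec\mu+o(h^{p+1}),$$

and (3.3) follows from A5. □

Both lower bounds rest on the next lemma. It says that a smooth shift of $\vec\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is no easier to detect than in Gaussian white noise of variance $\sigma_*^2$.

**Lemma 5.6.** *Assume A6 and A7. Let $w$ be admissible with $|w|^2\to B>0$, and put $\mathsf S_n=\sum w_ts_t$.*

(a) *We have $\sigma_*>0$ and $E\mathsf S_n^2\to\tau^2:=B/\sigma_*^2$, where $1/\infty=0$. Moreover, $\mathsf S_n\xrightarrow{\mathcal L}N(0,\tau^2)$.*

(b) *If Borel sets $A_n$ satisfy $P(\vec\varepsilon\in A_n)\to\pi_0$ and $P(\vec\varepsilon+w\in A_n)\to\pi_1>\pi_0$, then*

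$$\Phi^{-1}(\pi_1)-\Phi^{-1}(\pi_0)\le\tau.$$

*Proof.* (a) For a test function with $v(\psi)<\infty$, let $T_n=\sum w_t(\psi_t-E\psi_t)$. By Lemma 5.2, $T_n$ is asymptotically normal and $ET_n^2\to Bv(\psi)$. Let $\partial_i$ denote the derivative in the argument at lag $i$. The identity in A7 gives

$$E\mathsf S_nT_n=\sum_i\sum_tw_tw_{t-i}\,E(\partial_i\psi)_0\to Ba(\psi). \tag{5.10}$$

By the Cauchy–Schwarz inequality and (3.1), $\liminf E\mathsf S_n^2\ge B/\sigma_*^2$.

Summation by parts gives $|\sum_tw_te^{it\lambda}|\le CN^{-1/2}/|\lambda|$ for $|\lambda|\le\pi$. Hence, for each $\eta>0$, A7 supplies a $\psi$ with $\limsup\|\mathsf S_n-T_n\|\le\eta\sqrt B$. In particular $\|\mathsf S_n\|$ is bounded, so $\sigma_*>0$. For this $\psi$, (5.10) and (3.1) give

$$v(\psi)\le|a(\psi)|+\eta\sqrt{v(\psi)}\le(\sigma_*^{-1}+\eta)\sqrt{v(\psi)}.$$

Therefore $\limsup\|\mathsf S_n\|\le(\sigma_*^{-1}+2\eta)\sqrt B$. Letting $\eta\to0$ proves the convergence of the variance. The approximation by $T_n$ proves normality.

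(b) For test functions $\Psi$ on $\mathbb R^n$, A7 gives

$$E\Psi(\vec\varepsilon+u_2w)-E\Psi(\vec\varepsilon+u_1w)=\int_{u_1}^{u_2}E\big[\Psi(\vec\varepsilon+uw)\,\mathsf S_n\big]\,du.$$

Both sides integrate $\Psi$ against finite signed measures, so the identity extends to indicators. The functions $\pi_n(u)=P(\vec\varepsilon+uw\in A_n)$ are thus uniformly Lipschitz. Along a subsequence they converge uniformly on $[0,1]$ to a Lipschitz function $\pi(u)$.

For every event $A$ and real $z$,

$$E[1_A\mathsf S_n]\le E(\mathsf S_n-\tau z)_++\tau zP(A).$$

By (a) and uniform integrability, at every point where $\pi$ is differentiable,

$$\pi'(u)\le\tau\big\{\Phi'(z)-z\Phi(-z)+z\pi(u)\big\}\qquad\text{for all }z.$$

Taking $z=-\Phi^{-1}(\pi(u))$ shows that $(\Phi^{-1}\circ\pi)'\le\tau$ almost everywhere on $\{0<\pi<1\}$. Integrate over an interval on which $\pi$ passes from $\pi_0+\eta$ to $\pi_1-\eta$ while staying between these values, and let $\eta\to0$. □

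**Proof of Theorem 3.2.** Positivity of $\sigma_*$ is part of Lemma 5.6. Fix $u\ne0$ and put

$$K_u(z)=u^\top S^{-1}(1,z,\dots,z^p)^\top K(z),\qquad \varsigma^2=u^\top\Sigma u.$$

Choose $\chi$ with $d=\int K_u\chi>0$. The weights $w_t=(nh)^{-1/2}\chi(z_t)$ are admissible, with $B=f(x)\int\chi^2$.

Consider the statistic $\sqrt{nh}\,u^\top H(\tilde\beta-E_m\hat\beta_L(x))$, centred under the unperturbed $m$. Its limit is $N(0,\varsigma^2)$ under $m$ and $N(d,\varsigma^2)$ under the perturbed function. Apply Lemma 5.6(b) to the event that it exceeds $d/2$. This gives $\varsigma>0$ and $d/\varsigma\le\sqrt B/\sigma_*$. Letting $\chi\to K_u$ in $L^2$, we obtain

$$\varsigma^2\ge\frac{\sigma_*^2}{f(x)}\int K_u^2=u^\top\Sigma_*u.\qquad\square$$

**Proof of Theorem 3.3.** We match a linear rule with a hardest pair of functions, as is done in Gaussian models by Donoho (1994) and Armstrong and Kolesár (2018).

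For $p\le1$ the matrix $S$ is diagonal, so the equivalent kernel is $K/\int K$. Also $\int|z|^{p+1}K=\int K-\int K^2$. The LP fit reproduces polynomials of degree $p$. Uniformly on $\mathcal M_L$, the absolute bias of the ordinary LP estimator of $m(x)$ is therefore at most

$$\Lambda h^{p+1}\Big(1-\frac{\int K^2}{\int K}+o(1)\Big).$$

The last assertion of Theorem 3.1 holds along every sequence in $\mathcal M_L$, with limit variance $\sigma_*^2\int K^2/\{f(x)(\int K)^2\}$. Hence $\limsup\mathcal R_n(\hat m_E(x),L)\le\Phi(-z_*)$ for every $L$.

For the lower bound, round off the corners of $(1+\eta-|z|^{p+1})_+$, with $\eta$ small. This gives an even $\chi\in C_c^\infty$ with $\chi(0)>1$, with $|\chi(z)-\chi(0)|\le|z|^{p+1}$, and with $\int\chi^2$ arbitrarily close to $\int K^2$. The functions

$$m_\pm=\pm\Lambda h^{p+1}\chi((\cdot-x)/h)$$

lie in $\mathcal M_L$ for large $L$. The weights $w_t=m_+(x_t)-m_-(x_t)$ are admissible, with $B=4\Lambda^2C_0f(x)\int\chi^2$.

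Suppose that $\mathcal R_n(T,L)\to r<1/2$ along a subsequence. The event $\{T\ge0\}$ has probability at most $r+o(1)$ under $m_-$ and at least $1-r+o(1)$ under $m_+$. Along a further subsequence, Lemma 5.6(b) gives $2\Phi^{-1}(1-r)\le\sqrt B/\sigma_*$. Thus $r\ge\Phi(-\sqrt B/(2\sigma_*))$, and this bound is arbitrarily close to $\Phi(-z_*)$. □

**Proof of Proposition 3.3.** We use rare atoms, as in Devroye et al. (2016), at all scales at once. Choose $q'$ with $q<q'<(2p+3)/(p+2)$, and let $\iota\in\{0,1\}^{\mathbb N}$. Independently for each $t$, draw a label $j\ge1$ with probability $2^{-j}$, and let $Y_t$ be $\iota_j2^{j/q'}$ plus an independent standard normal variable. This law has a finite $q$th moment, Fisher information at most one, and mean

$$m_\iota=\sum_j\iota_j2^{-j(1-1/q')}.$$

Let the $\iota_j$ be independent fair coins. When $n=2^j$, label $j$ is absent from the sample with probability at least $1/4$. On that event the data are independent of $\iota_j$. Averaged over $\iota$, therefore,

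$$P\big(|T_n-m_\iota|\ge n^{-(1-1/q')}/2\big)\ge1/8.$$

By the reverse Fatou lemma, there is a fixed $\iota$ for which this probability has upper limit at least $1/8$. Since $1-1/q'<(p+1)/(2p+3)$, the result follows. □

In the remaining proofs, call a stationary sequence *small* if its spectral density is bounded and can be made arbitrarily small near the origin. Square roots of spectral densities are subadditive, so finite sums of small sequences are small. If $X_t$ has a bounded spectral density, then $X_t-X_{t-\ell}$ is small. We may therefore use test functions of two-sided windows and shift them afterwards.

**Proof of Proposition 4.1.** The dependence condition in (S) is immediate. For $\phi\in C_c^2(\mathbb R)$, put

$$u_t=\sum_{|j|\le\ell}\tilde\alpha_j\varepsilon_{t-j}=e_t+\sum_jc_j^{(\ell)}e_{t-j},\qquad \psi_t=\phi(u_t).$$

As $\ell\to\infty$,

$$\sum_j|c_j^{(\ell)}|^{q/2}\le\sum_{|j|>\ell}|\tilde\alpha_j|^{q/2}\sum_j|\alpha_j|^{q/2}\to0.$$

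Let $X_t=\phi(u_t)-\phi(e_t)$. Coupling gives $\|P_0X_j\|\le C|c_j^{(\ell)}|^{q/2}$ for $j\neq0$, and $\|P_0X_0\|\le\|X_0\|\to0$. So the spectral density of $X_t$ tends to zero uniformly. It follows that

$$v(\psi)\to\operatorname{Var}\phi(e_0),\qquad a(\psi)\to E\phi'(e_0)/A(1).$$

By Huber (1981, Section 4.4), the supremum of $(E\phi'(e_0))^2/E\phi(e_0)^2$ over $\phi\in C_c^1$ with $E\phi(e_0)^2>0$ equals $I_e$, whether finite or not. By mollification, $C_c^2$ suffices. Thus $\sigma_*^2\le A(1)^2/I_e$, which settles the case $I_e=\infty$.

If $I_e<\infty$, let $s_e=-f_e'/f_e$ and $s_t=\sum_j\tilde\alpha_js_e(e_{t+j})$. Integration by parts gives

$$E[\Psi s_e(e_u)]=\sum_{i\ge u}\alpha_{i-u}E[\partial\Psi/\partial\varepsilon_i].$$

Since $\alpha$ and $\tilde\alpha$ are convolution inverses, the identity in A7 follows.

The sequence $s_t-s_e(e_t)/A(1)$ has a continuous spectral density that vanishes at zero. Choose $\phi(e_0)$ close to $s_e(e_0)/A(1)$ in $L^2$, and then $\ell$ large. This makes $s_t-\psi_t$ small, so A7 holds. By Lemma 5.6(a), $\sigma_*^{-2}$ is the long-run variance of $s_t$, which is $I_e/A(1)^2$. □

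**Proof of Proposition 4.2.** Let $j$ be the order and $\mathsf p$ the transition density, and put

$$s_t=-\frac{\partial}{\partial\varepsilon_t}\sum_{u=t}^{t+j}\log\mathsf p(\varepsilon_u\,|\,\varepsilon_{u-1},\dots,\varepsilon_{u-j}).$$

Take a window containing $t,\dots,t+j$ and the arguments of $\Psi$, and condition on the $j$ errors before it. For almost all values of the other variables, the conditional density is integrable and $C^1$ in $\varepsilon_t$, with an integrable derivative. Integration by parts gives the identity in A7.

The variable $s_t$ is a square-integrable function of $2j+1$ errors, so it can be approximated in $L^2$ by test functions $\psi_t$ of the same errors. The mixing condition bounds the spectral density of $s_t-\psi_t$ by $C\|s_0-\psi_0\|^2$. □

**Proof of Proposition 4.3.** The function $1/f_\xi$ is proportional to $|1-e^{i\lambda}|^{1-D}$, so $\tilde\gamma$ is absolutely summable with sum zero. The process $\tilde\xi_t=\sum_j\tilde\gamma(j)\xi_{t-j}$ has autocovariances $\tilde\gamma$ and satisfies $E\tilde\xi_t\xi_u=1_{\{t=u\}}$. Gaussian integration by parts shows that

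$$s_t=\kappa(\xi_t)\tilde\xi_t-\kappa'(\xi_t)$$

satisfies the identity in A7, and that

$$Es_0s_t=\tilde\gamma(t)\,E\kappa(\xi_0)\kappa(\xi_t)+1_{\{t=0\}}E\kappa'(\xi_0)^2. \tag{5.11}$$

Let $\kappa_0=\kappa-E\kappa(\xi_0)$. Since $\sum_j\tilde\gamma(j)\gamma(j)=1$,

$$s_t=E\kappa(\xi_0)\,\tilde\xi_t+\sum_j\tilde\gamma(j)X_{t,j},\qquad X_{t,j}=\kappa_0(\xi_t)\xi_{t-j}-\gamma(j)\kappa'(\xi_t).$$

The first term is small. Integrating by parts again, $X_{t,j}$ is orthogonal to constants and to every $\xi_u$, and

$$EX_{0,j}X_{t,j}=\gamma(t)E\kappa_0(\xi_0)\kappa_0(\xi_t)+\gamma(t+j)\gamma(t-j)E\kappa'(\xi_0)\kappa'(\xi_t).$$

The absolute values sum over $t$ to at most $C\sum_t\gamma(t)^2<\infty$, uniformly in $j$. Hence $s_t-X_t$ is small, where $X_t=\sum_{|j|\le\ell}\tilde\gamma(j)X_{t,j}$ and $\ell$ is large.

As $G$ is injective, $X_t$ is a function of finitely many errors. Approximate it in $L^2$ by a test function $\psi_t$ of those errors. Then $J(\psi)$ is close to zero. Since $J(\tanh)>0$, subtracting a small multiple of $\tanh(\varepsilon_t)$ makes it exactly zero.

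The linear part of $X_t-\psi_t$ now has spectral density $O(|\lambda|^{1+D})$. The centred remainder has Hermite rank at least two. By Lemma 1 of Arcones (1994), a function of rank at least two of a fixed nondegenerate Gaussian window has, at large lags, an autocorrelation bounded by a constant times the square of the largest cross-covariance between the two windows. The remainder therefore has spectral density at most $C_\ell\|X_0-\psi_0\|^2$. This proves A7.

The formula follows from Lemma 5.6(a), (5.11) and $\sum_j\tilde\gamma(j)=0$. Its second term is the sum of a product of two positive semidefinite sequences, so it is nonnegative. Its first term is positive unless $\kappa$ is constant. □
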